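\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fin}{\hat f_{\mathrm{inter}}}
\newcommand{\var}{\mathrm{var}(\fin)}
\newcommand{\bias}{\mathrm{bias}^2(\fin)}

\title{The possible phase diagrams of kernel interpolation\\ in large dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

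\begin{document}
\maketitle

\begin{abstract}
For uniform inputs on the sphere and $n\asymp d^\gamma$, interpolation with an inner
product kernel breaks down at the integer values of $\gamma$, and is minimax optimal below
a known curve in the $(s,\gamma)$-plane, where $s>0$ is the source condition. We ask what
can replace this picture when the input distribution is arbitrary. Call $\gamma$ critical
if the generalization error does not decay polynomially. We prove that a set is the
critical set of some nearly orthogonal input distribution if and only if it is a closed
union of concave sequences that start at $0$ and have steps in $[\delta,1]$, for some
$\delta>0$. We also determine the exact region of the $(s,\gamma)$-plane in which some
large-dimensional distribution makes kernel interpolation minimax optimal. The proofs rest
on two submodularity inequalities for single eigenvalue clusters of the tensor moments of
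a random vector.
\end{abstract}

\section{Introduction}

Models that fit noisy labels exactly can still predict well \cite{BLLT}. Since very wide
neural networks behave like kernel methods \cite{JGH}, the minimum-norm kernel interpolant
has become a standard test case for this `benign overfitting'.

In fixed dimension, interpolation with Laplace and Sobolev kernels is inconsistent
\cite{RZ,Buch}.

In large dimensions, $n\asymp d^\gamma$, the answer depends on $\gamma$. The error rises and
falls repeatedly, which is known as multiple descent \cite{LRZ,GMMM}. Zhang, Lu and Lin
\cite{ZLL} found the complete picture for the uniform distribution on the sphere. There,
for every source condition $s>0$, interpolation is inconsistent exactly on the lines
$\gamma\in\mathbb N^+$, and it is minimax optimal exactly below a saw-toothed curve
$s=\Gamma(\gamma)$. Their diagram comes from the multiplicities of spherical harmonics.
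Later work has computed learning curves for other structured distributions
\cite{ZLCL,RWL}. This does not tell us which features of the diagram belong to the sphere
and which belong to interpolation itself. Can suitable data, or a suitable representation
of the data, remove the bad values of $\gamma$, or move them to prescribed places? Can it
make interpolation optimal for smooth targets?

In this paper we answer these questions with no assumption on symmetry, independence or
eigenfunctions. Suppose that the inner product of two independent inputs is polynomially
small in $d$. We show that every exponent at which the error fails to decay polynomially
lies on an infinite \emph{concave} sequence of such exponents (Theorem~\ref{thm:nec}), and
that there is no other restriction (Theorem~\ref{thm:suf}). This classifies all the sets
that can replace the integers in the diagram of \cite{ZLL}. We then find a threshold
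$\Gamma^*(\gamma)$ such that interpolation is minimax optimal for some distribution if
$s\le\Gamma^*(\gamma)$, and for none if $s>\Gamma^*(\gamma)$ (Theorem~\ref{thm:env} and
Figure~\ref{fig}). To our knowledge, these are the first such characterizations over all
input distributions.

\section{Preliminaries}

\subsection{Basic settings}

Let $\mu=\mu_d$ be a Borel probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, where
$d\to\infty$ through an infinite set of integers. We observe $n\asymp d^\gamma$ independent
samples from
\[
y=f^*(x)+\epsilon,\qquad x\sim\mu,
\]
where $\epsilon$ is independent of $x$, with mean zero and fixed variance $\sigma^2>0$.

\begin{assumption}[Inner product kernel]\label{as:ker}
$k(x,x')=\sum_{j\ge0}a_j\langle x,x'\rangle^j$, where the $a_j>0$ do not depend on $d$ and
$\sum_ja_j=1$.
\end{assumption}

This assumption is in force throughout. It covers the Gaussian and Laplace kernels. Let
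$K=(k(x_i,x_j))_{i,j\le n}$, and let $x'$ be an independent copy of $x$. We use two ways of
saying that the inputs are large-dimensional.

\begin{assumption}[Self-induced regularization]\label{as:reg}
For every $\gamma>0$ there is $\kappa\in(0,1]$ such that
$\pr(\lambda_{\min}(K)\ge\kappa)\to1$ whenever $n=O(d^\gamma)$.
\end{assumption}

\begin{assumption}[Near orthogonality]\label{as:orth}
There is $\delta>0$ such that $E\langle x,x'\rangle^{2j}\le d^{-\delta j+o(1)}$ for every
fixed $j\ge1$.
\end{assumption}

Assumption~\ref{as:orth} holds whenever $|\langle x,x'\rangle|\le d^{-\delta/2}$ outside an
event of probability $d^{-\omega(1)}$. It implies Assumption~\ref{as:reg}. Indeed,
$K\succeq a_jG_j$ for $G_j=(\langle x_p,x_q\rangle^j)_{p,q\le n}$, and
\begin{equation}\label{eq:gram}
E\|G_j-I\|_{\HS}^2\le n^2E\langle x,x'\rangle^{2j}\to0\qquad\text{if }\delta j>2\gamma .
\end{equation}
Assumption~\ref{as:reg} is weaker: it also allows inputs with a strong cluster structure.

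\subsection{Kernel interpolation estimator}

Let $\cH$ be the reproducing kernel Hilbert space of $k$. Write $X$ for the inputs and $Y$
for the labels. When $K$ is invertible, the interpolant of least $\cH$-norm is
$\fin(x)=k(x,X)K^{-1}Y$. Given $X$, its generalization error
$E_{x,\epsilon}(\fin(x)-f^*(x))^2$ is the sum of
\[
\bias=E_x\big(k(x,X)K^{-1}f^*(X)-f^*(x)\big)^2,\qquad
\var=\sigma^2E_x\|K^{-1}k(X,x)\|^2 .
\]
The symbols $O_\PP$, $o_\PP$, $\Theta_\PP$ have their usual meaning. Implied constants may
depend on everything except $n$ and $d$. A quantity is \emph{polynomially small} if it is
$O(d^{-c})$ for some $c>0$.

\subsection{Interpolation space and minimax risk}

Let $T$ be the integral operator of $k$ on $L^2=L^2(\mu)$, with positive eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $e_i$. We have
$\sum_i\lambda_i=1$ and $\lambda_1\ge Ek(x,x')\ge a_0$. For $s>0$, the unit ball of the
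interpolation space $[\cH]^s$ is
\[
\mathcal F_s=\Big\{\sum_i\theta_ie_i:\ \sum_i\lambda_i^{-s}\theta_i^2\le1\Big\}.
\]
For Gaussian noise, put
$\cM_s=\inf_{\hat f}\sup_{f^*\in\mathcal F_s}E\|\hat f-f^*\|_{L^2}^2$. Kernel interpolation
is \emph{minimax optimal} at $(s,\gamma)$ if its generalization error is $O_\PP(\cM_s)$ for
every sequence of targets in $\mathcal F_s$.

\section{Main results}

We begin with a preparatory proposition that reduces the error to the spectrum. For real
$n\ge1$, let
\[
\cV(n)=\frac1n\sum_i\min\{n\lambda_i,1\}^2 .
\]

\begin{proposition}\label{prop:risk}
Under Assumption~\ref{as:reg}, if $n\asymp d^\gamma$ with $\gamma>0$ and
$f^*\in\mathcal F_s$, then
\[
\var=\sigma^2\,\Theta_\PP\big(\cV(n)\big),\qquad \bias=O_\PP\big(n^{-\min\{s,1\}}\big).
\]
\end{proposition}

We have $\cV\le1$ and $\cV(1)\ge a_0^2$, and $\log\cV(n)$ is $1$-Lipschitz in $\log n$. By
the Arzel\`a--Ascoli theorem, every sequence of distributions has a subsequence along which
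\[
v(\gamma)=-\lim_{d\to\infty}\log_d\cV(d^\gamma)
\]
exists for all $\gamma\ge0$. When it exists, we call $v$ the \emph{descent curve} and
$Z=\{\gamma\ge0:v(\gamma)=0\}$ the \emph{critical set}. The curve is nonnegative and
$1$-Lipschitz, so $Z$ is closed, and $0\in Z$. By Proposition~\ref{prop:risk},
$\var=d^{-v(\gamma)+o_\PP(1)}$. Hence, for any $s>0$, \emph{the generalization error decays
polynomially if and only if $\gamma\notin Z$}. For the uniform distribution,
$Z=\mathbb N=\{0,1,2,\dots\}$ and $v(\gamma)=\dist(\gamma,\mathbb N)$ \cite{ZLL}.

A \emph{$\delta$-ladder} is an infinite sequence $0=\gamma_0<\gamma_1<\cdots$ with
\[
1\ge\gamma_1-\gamma_0\ge\gamma_2-\gamma_1\ge\gamma_3-\gamma_2\ge\cdots\ge\delta .
\]
A \emph{ladder} is a $\delta$-ladder for some $\delta>0$. We identify it with its set of
terms.

\begin{theorem}\label{thm:nec}
Let $(\mu_d)$ satisfy Assumption~\ref{as:orth} with exponent $\delta$, and have descent
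curve $v$. Then its critical set $Z$ is the union of a nonempty family of $\delta$-ladders,
and $v(\gamma)\le\dist(\gamma,Z)$ for all $\gamma$.
\end{theorem}

\begin{theorem}\label{thm:suf}
Let $Z$ be a closed set that is the union of a nonempty family of $\delta$-ladders. Then
some sequence $(\mu_d)$ satisfying Assumption~\ref{as:orth} with exponent $\delta$ has
descent curve $v(\gamma)=\dist(\gamma,Z)$.

If $Z$ is a single ladder $(\gamma_j)$ whose steps are eventually constant, the sequence
can be chosen so that
\begin{equation}\label{eq:saw}
\var=\sigma^2\,\Theta_\PP\big(d^{\gamma_l-\gamma}+d^{\gamma-\gamma_{l+1}}\big)
\qquad\text{for }\gamma\in[\gamma_l,\gamma_{l+1}],\ \gamma>0 .
\end{equation}
\end{theorem}

The two theorems combine into the following classification.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] A set is the critical set of a nearly orthogonal sequence of distributions if
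and only if it is closed and, for some $\delta>0$, is the union of a nonempty family of
$\delta$-ladders.
\item[(b)] Given $u:[0,\infty)\to[0,\infty)$, there is a nearly orthogonal sequence with
$v\ge u$ if and only if $u\le\dist(\cdot,L)$ for some ladder $L$.
\end{enumerate}
\end{corollary}

The integers are therefore not special, and any ladder can take their place. But the
critical exponents can be neither removed nor placed freely. There are always infinitely
many of them. No gap of $Z$ is wider than its first gap, since a ladder through the least
positive element of $Z$ has that element as its largest step. One non-integer critical
exponent forces infinitely many, since a ladder through it eventually has all steps less
than $1$. In particular, a single new line can never be added to the diagram of \cite{ZLL}.

We turn to optimality. Let $l\ge0$ be the integer with $\gamma\in(l-\frac12,l+\frac12]$,
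and define
\[
v^*(\gamma)=\max\Big\{l-\gamma,\ \frac{\gamma}{2l+1}\Big\},\qquad
\Gamma^*(\gamma)=\frac{v^*(\gamma)}{\gamma-v^*(\gamma)}=
\begin{cases}\infty,&l=0,\\[2pt]
\max\Big\{\dfrac{l-\gamma}{2\gamma-l},\ \dfrac1{2l}\Big\},&l\ge1.\end{cases}
\]

\begin{theorem}\label{thm:env}
Let $n\asymp d^\gamma$ with $\gamma>0$, let $s>0$, and let the noise be Gaussian.
\begin{enumerate}
\item[(a)] Every sequence $(\mu_d)$ satisfying Assumption~\ref{as:reg} has
$\var\ge d^{-v^*(\gamma)-o_\PP(1)}$, and this exponent is attained.
\item[(b)] If $s>\Gamma^*(\gamma)$, there is $c>0$ such that, for every such sequence and
every target, the generalization error exceeds $d^c\cM_s$ with probability tending to one.
\item[(c)] If $s\le\Gamma^*(\gamma)$, kernel interpolation is minimax optimal for some such
sequence.
\end{enumerate}
\end{theorem}

For example, if $s\ge1$ and $\gamma>2/3$, no distribution satisfying
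Assumption~\ref{as:reg} makes interpolation optimal. If $\gamma\ge3/4$, the same is true for
all $s>1/2$, and the error exponent is never better than that of $n^{-1/3}$. The threshold
$\Gamma$ of \cite{ZLL} meets $\Gamma^*$ at every half-integer, so at those values of
$\gamma$ the uniform distribution is as favourable as any. Because $\mu$ is arbitrary, the
negative statements also cover every fixed representation of the data in $\mathbb S^d$ that
satisfies Assumption~\ref{as:reg}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=2.8,yscale=2.8]
\draw[->] (0,0)--(3.7,0) node[right]{$\gamma$};
\draw[->] (0,0)--(0,1.25) node[above]{$s$};
\foreach \t in {0.5,1,1.5,2,2.5,3,3.5} \draw (\t,0)--(\t,-0.02) node[below]{\small $\t$};
\foreach \t in {0.5,1} \draw (0,\t)--(-0.02,\t) node[left]{\small $\t$};
\draw[very thick] plot[domain=0.648:0.75] (\x,{(1-\x)/(2*\x-1)}) -- (1.5,0.5)
 -- plot[domain=1.5:1.6667] (\x,{(2-\x)/(2*\x-2)}) -- (2.5,0.25)
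 -- plot[domain=2.5:2.625] (\x,{(3-\x)/(2*\x-3)}) -- (3.5,0.1667);
\draw[dashed] (0.5,1.2)--(0.5,0.5)--(1,0)--(1.5,0.5)--(1.5,0.25)--(2,0)
 --(2.5,0.25)--(2.5,0.1667)--(3,0)--(3.5,0.1667);
\node at (2.3,0.8) {sub-optimal for every distribution};
\end{tikzpicture}
\caption{The threshold $\Gamma^*$ (solid), and the threshold $\Gamma$ of the uniform
distribution (dashed). On and below the solid curve, kernel interpolation is minimax optimal
for some distribution.}
\label{fig}
\end{figure}

\section{Discussion}

\subsection{Comparison with related works}

The closest work is \cite{ZLL}, whose variance formula is the case $\gamma_j=j$ of
\eqref{eq:saw}. Learning curves of general spectral algorithms for the uniform distribution
are given in \cite{LLXH}. Multiple descent has also been established for independent
coordinates \cite{LRZ}, convolutional kernels on the hypercube \cite{AMDY}, product kernels
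\cite{ZLCL}, and power-law Gaussian inputs \cite{RWL}. Each of these papers fixes a family
of distributions and locates its peaks. We describe all the locations that can occur. In
linear regression with a growing number of features, peaks can be put at prescribed places
\cite{CMBK}. Theorem~\ref{thm:nec} shows that no such freedom exists for inner product
kernels as the sample size grows.

General results that express the error through the spectrum include \cite{MMM,BS,MS,ZLCL}.
In particular, \cite{ZLCL} gives a variance formula of the same type as
Proposition~\ref{prop:risk} for ridge regression, under conditions that include
$n\lambda\to\infty$ for the ridge $\lambda$. We use the proposition only as a tool, and
prove it because we need it at $\lambda=0$ with no condition on the eigenfunctions. Its
proof uses exchangeability in the spirit of \cite{MR}. The split of a kernel into low and
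high degrees is taken from \cite{LRZ,GMMM}. Spectral formulas do not say which spectra an
inner product kernel can have, and that is the main problem solved here.

The concavity has several relatives. They include Macaulay's bound on the growth of Hilbert
functions \cite{Mac}, the concavity of the entropy of a random walk \cite{KV}, and the
Pl\"unnecke--Ruzsa inequalities \cite{TV}, of which \cite{Good} gives a quantum version. By
strong subadditivity \cite{LR}, the von Neumann entropy of
$E[x^{\otimes j}(x^{\otimes j})^\top]$ is concave in $j$. This suggested our theorem, but
entropy controls only the average position of the spectrum. We must follow each cluster of
eigenvalues separately, even if its mass is only $d^{-o(1)}$. Lemmas~\ref{lem:down}
and~\ref{lem:up} do this. The duplication of one tensor factor in Lemma~\ref{lem:up} is
modelled on proofs of the Balog--Szemer\'edi--Gowers theorem \cite{TV}.

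We note two limits of the results. First, we classify the critical sets and the best
attainable curves, and not every curve $v$. Second, at a critical exponent the variance is
$d^{-o(1)}$, but it need not stay bounded away from zero. This cannot be improved. We have
$\int_0^\infty\cV(d^\gamma)\,d\gamma\le2\sum_i\lambda_i/\log d\to0$, while
$Z=\{0\}\cup[\frac12,\infty)$ is allowed by Theorem~\ref{thm:suf}.

\subsection{Minimax bounds}

Theorem~\ref{thm:env} uses the following standard estimates, which hold for every $\mu$.

\begin{proposition}\label{prop:mm}
For $s>0$ and every $m\ge1$, we have
$\min\{m/n,\lambda_m^s\}\lesssim\cM_s\lesssim n^{-s/(s+1)}$, with constants depending only
on $\sigma$.
\end{proposition}

\section{Proof}

\subsection{More notations}

Let $\phi(x)=(\sqrt{a_j}\,x^{\otimes j})_{j\ge0}$. This is a unit vector, and
$k(x,x')=\langle\phi(x),\phi(x')\rangle$. For a random vector $z$, write
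$C(z)=E[zz^\top]$. Put
\[
\Sigma=C(\phi(x)),\qquad\rho_j=C(x^{\otimes j}).
\]
The operator $\Sigma$ has the same nonzero eigenvalues as $T$. The operator $\rho_j$ has
trace one, is supported on symmetric tensors, and has the same nonzero eigenvalues as the
integral operator $T_j$ with kernel $\langle x,x'\rangle^j$. Since $T=\sum_ja_jT_j$,
\begin{equation}\label{eq:basic}
\lambda_i\ge a_j\lambda_i(\rho_j),\qquad
\Big\|\sum_{j\ge J}a_jT_j\Big\|_{\HS}^2\le E\langle x,x'\rangle^{2J}=\|\rho_J\|_{\HS}^2 .
\end{equation}
Let $\partial$ denote the partial trace over the last tensor factor. It preserves the order
$\succeq$, and $\partial\rho_j=\rho_{j-1}$. An operator on some tensor factors is extended
by the identity on the others. All projections are orthogonal.

For $A\succeq0$, the Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\cN_n(A):=\sum_i\min\{n\lambda_i(A),1\}^2=\min_B\big\{\rank B+n^2\|A-B\|_{\HS}^2\big\}.
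\end{equation}
Thus $\cV(n)=\cN_n(T)/n$, and for $A_1,\dots,A_m\succeq0$,
\begin{equation}\label{eq:sub}
\max_i\cN_n(A_i)\le\cN_n(A_1+\dots+A_m)\le m\sum_i\cN_n(A_i).
\end{equation}

Let $A=A_d\succeq0$ have trace at most one. We say that $A$ has a \emph{peak at} $t\ge0$ if
\[
r\lambda_r(A)\ge d^{-o(1)}\quad\text{for some integer } r=d^{t+o(1)}.
\]
In that case $A\succeq d^{-o(1)}P/r$, where $P$ projects onto the first $r$ eigenvectors.
Conversely, such an inequality with any projection $P$ of rank $r$ implies a peak at $t$.
Write $\tau_A(D)=\sum_{i>D}\lambda_i(A)$ for real $D>0$.

We will pass to subsequences of $d$ freely. This changes neither $v$ nor $Z$.

\subsection{Eigenvalues of the tensor moments}

\begin{lemma}\label{lem:top}
Let $A\succeq0$ have trace one and act on a space of dimension $d^{O(1)}$. Along a
subsequence, there is $t\ge0$ such that $A$ has a peak at $t$, and $\tau_A(d^{t+\eta})$ is
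polynomially small for each $\eta>0$.
\end{lemma}

We call such a $t$ a \emph{top peak} of $A$.

\begin{proof}
Let $t$ be the infimum of the real $u$ for which $\tau_A(d^u)$ is polynomially small. It is
finite and nonnegative, and the second claim holds. Fix $m\ge1$, and choose $c\in(0,1/m)$
with $\tau_A(d^{t+1/m})\le d^{-c}$ for all large $d$. By the definition of $t$, we have
$\tau_A(d^{t-1/m})\ge2d^{-c}$ for infinitely many $d$. So for infinitely many $d$, the
eigenvalues with index in $(d^{t-1/m},d^{t+1/m}]$ sum to at least $d^{-1/m}$. The first of
them, with index $r=\lfloor d^{t-1/m}\rfloor+1$, then satisfies
$r\lambda_r(A)\ge d^{-3/m}$. Choose one such $d=d_m$ for each $m$, with $d_m$ increasing.
\end{proof}

\begin{lemma}\label{lem:Z}
Suppose that the descent curve exists.
\begin{enumerate}
\item[(a)] If $\rho_j$ has a peak at $t$ along a subsequence, then $t\in Z$. Under
Assumption~\ref{as:orth}, also $t\ge\delta j$.
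\item[(b)] Under Assumption~\ref{as:orth}, every $t\in Z\setminus\{0\}$ is a peak of some
$\rho_j$, $j\ge1$, along a subsequence.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:basic}, $T$ has $d^{t+o(1)}$ eigenvalues of size at least $d^{-t-o(1)}$.
So $\cV(d^t)\ge d^{-o(1)}$ along the subsequence, and $v(t)=0$. Also
$d^{-t-o(1)}\le\|\rho_j\|_{\HS}^2\le d^{-\delta j+o(1)}$.

(b) Put $n=d^t$, and take $J$ with $\delta J>2t$. By \eqref{eq:basic},
$\cN_n(\sum_{j\ge J}a_jT_j)=o(1)$. By \eqref{eq:sub}, along a subsequence some $j<J$
satisfies $\theta:=\cN_n(\rho_j)/n\ge d^{-o(1)}$. Here $\theta\le1$, and $j\ge1$ because
$t>0$. The eigenvalues of $\rho_j$ that are at most $\theta/(2n)$ contribute at most
$\theta n/2$ to $\cN_n(\rho_j)$. Hence at least $\theta n/2$ eigenvalues exceed
$\theta/(2n)$, which gives a peak at $t$.
\end{proof}

Both concavity statements come from the next inequality. Two small subspaces that share a
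tensor factor have a small overlap, once a few directions of the shared factor are removed.

\begin{lemma}\label{lem:key}
Let $W_0,W_1,W_2$ be Euclidean spaces. Let $P$ on $W_0\otimes W_1$ and $Q$ on
$W_0\otimes W_2$ be projections of rank at most $D$. For every $D_0>0$ there is a
projection $\Pi$ on $W_0$ such that
\[
\rank(I-\Pi)\le D_0,\qquad\|P\Pi Q\|_{\HS}^2\le D^2/D_0,
\]
where the product acts on $W_0\otimes W_1\otimes W_2$.
\end{lemma}

\begin{proof}
Let $N$ be the partial trace of $Q$ over $W_2$. Then $N\succeq0$ and $\tr N\le D$. Let
$\Pi$ be the spectral projection of $N$ for $[0,D/D_0]$. At most $D_0$ eigenvalues of $N$
lie outside this interval. Taking the trace over $W_2$ first,
\[
\|P\Pi Q\|_{\HS}^2=\tr(P\Pi Q\Pi)=\tr_{W_0\otimes W_1}\big(P\,(\Pi N\Pi\otimes I)\big)
\le D\cdot D/D_0 .\qedhere
\]
\end{proof}

The next lemma joins a peak to the origin by a concave chain of peaks. It holds for every
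sequence of distributions.

\begin{lemma}\label{lem:down}
Suppose that $\rho_j$, $j\ge1$, has a peak at $t$. Along a subsequence, there are numbers
$t_0=0,t_1,\dots,t_j=t$ and operators $\omega_i=P_i/\rank P_i$, where $P_i$ is a projection
of rank $d^{t_i+o(1)}$ on the symmetric tensors of order $i$, such that
\begin{enumerate}
\item[(a)] $\rho_j\succeq d^{-o(1)}\omega_j$, and
$\partial\omega_i\succeq d^{-o(1)}\omega_{i-1}$ for $1\le i\le j$;
\item[(b)] $\rho_i$ has a peak at $t_i$ for $0\le i\le j$;
\item[(c)] $t_1\le1$, and $t_i+t_{i-2}\le2t_{i-1}$ for $2\le i\le j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_j$ be the projection given by the peak of $\rho_j$. Given $\omega_i$, the operator
$\partial\omega_i$ has trace one and is supported on symmetric tensors. Let $t_{i-1}$ be a
top peak of $\partial\omega_i$, and let $P_{i-1}$ be the corresponding projection. This
gives (a). Taking partial traces repeatedly gives $\rho_i\succeq d^{-o(1)}\omega_i$, and
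hence (b). We have $t_0=0$ and $t_1\le1$ for reasons of dimension.

Fix $i\ge2$ and $\eta>0$. Regard $\omega=\omega_i$ as an operator on
$W_0\otimes W_1\otimes W_2$, where $W_0$ consists of the first $i-2$ factors and $W_1,W_2$
are the last two. Let $P$ on $W_0\otimes W_1$ project onto the first
$\lfloor d^{t_{i-1}+\eta}\rfloor$ eigenvectors of $\partial\omega$, or onto all of them if
there are fewer. Let $Q$ be the same projection on $W_0\otimes W_2$. Since $\omega$ is
invariant under the exchange of $W_1$ and $W_2$,
\[
\tr(\omega(I-P))=\tr(\omega(I-Q))=:\tau .
\]
This number is polynomially small, because $t_{i-1}$ is a top peak.

Take $\Pi$ from Lemma~\ref{lem:key} with $D_0=d^{t_{i-2}-\eta}$. By (a), we have
$\partial^2\omega\succeq d^{-o(1)}\omega_{i-2}$, and so
\[
\tr(\omega\Pi)\ge d^{-o(1)}\tr(\omega_{i-2}\Pi)
\ge d^{-o(1)}\Big(1-\frac{D_0}{\rank P_{i-2}}\Big)=d^{-o(1)}.
\]
On the other hand, $\Pi=P\Pi Q+(I-P)\Pi+P\Pi(I-Q)$. The Cauchy--Schwarz inequality,
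applied to each term, gives
\[
\tr(\omega\Pi)\le\|\omega\|_{\HS}\|P\Pi Q\|_{\HS}+2\sqrt\tau
\le d^{(2t_{i-1}-t_i-t_{i-2}+3\eta)/2+o(1)}+2\sqrt\tau .
\]
Therefore $t_i+t_{i-2}\le2t_{i-1}+3\eta$. Let $\eta\to0$.
\end{proof}

To continue the chain upwards we use \emph{branches}. A branch of degree $j$ is a random
vector $z=Fx^{\otimes j}$, where $F$ is a deterministic linear map with $\|F\|_{\op}\le1$.
Then $\|z\|\le1$. The operator $C(z\otimes x)$ equals
$(F\otimes I)\rho_{j+1}(F\otimes I)^\top$, so each of its peaks is a peak of $\rho_{j+1}$.

\begin{lemma}\label{lem:up}
Let $z$ be a branch of degree $j-1$ with $\|C(z)\|_{\op}\le d^{-t_-+o(1)}$, and suppose that
$C(z\otimes x)$ has a peak at $t$. Along a subsequence, there is a branch $b$ of degree $j$
such that $\|C(b)\|_{\op}\le d^{-t+o(1)}$, and $C(b\otimes x)$ has a peak at some
$t_+\le2t-t_-$.
\end{lemma}

\begin{proof}
Let $r=d^{t+o(1)}$ be the index of the peak. Let $P$ project onto the eigenvectors of
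$C(z\otimes x)$ with index in $(r/2,r]$, and put $b=P(z\otimes x)$. The $i$th eigenvalue is
at most $1/i$, so
\[
\|C(b)\|_{\op}\le2/r,\qquad m:=E\|b\|^2\ge d^{-o(1)} .
\]
Let $W_0$ be the space containing $z$, and let $W_1,W_2$ be copies of $\mathbb R^{d+1}$.
Let $P$ act on $W_0\otimes W_1$, and let $Q$ be its copy on $W_0\otimes W_2$. Apply
Lemma~\ref{lem:key} with $D_0=m^2/(4\|C(z)\|_{\op})$. For $M=P\Pi Q$ we obtain
\[
\|M\|_{\HS}^2\le d^{2t-t_-+o(1)},\qquad E\|(I-\Pi)z\|^2\le D_0\|C(z)\|_{\op}=m^2/4 .
\]

Put $\psi=z\otimes x\otimes x$. View $b$ as a matrix from $\mathbb R^{d+1}$ to $W_0$, so
that $bx\in W_0$ and $\|bx\|\le1$. In coordinates, $(P\psi)_{\alpha pq}=b_{\alpha p}x_q$ and
$(Q\psi)_{\alpha pq}=b_{\alpha q}x_p$. Hence
\[
\langle b\otimes x,M\psi\rangle=\langle P\psi,\Pi Q\psi\rangle=\|\Pi bx\|^2 .
\]
Moreover $\langle z,bx\rangle=\langle z\otimes x,b\rangle=\|b\|^2$, and so
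\[
\|\Pi bx\|\ge\langle\Pi z,bx\rangle\ge\|b\|^2-\|(I-\Pi)z\| .
\]
Thus $E\|\Pi bx\|\ge m/2$, and $E\langle b\otimes x,M\psi\rangle\ge m^2/4$ by Jensen's
inequality.

Let $S$ project onto the left singular vectors of $M$ with singular value above $m^2/8$.
Then
\[
\rank S\le64\|M\|_{\HS}^2/m^4\le d^{2t-t_-+o(1)},\qquad
\langle b\otimes x,M\psi\rangle\le\|S(b\otimes x)\|+m^2/8 .
\]
It follows that $E\|S(b\otimes x)\|^2\ge m^4/64$. So the first $\rank S$ eigenvalues of
$C(b\otimes x)$ sum to at least $d^{-o(1)}$. Since $\sum_{i\le\rank S}1/i=O(\log d)$, some
$r_+\le\rank S$ satisfies $r_+\lambda_{r_+}(C(b\otimes x))\ge d^{-o(1)}$. Pass to a
subsequence along which $\log_dr_+$ converges, and call the limit $t_+$.
\end{proof}

\subsection{Main proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
The bound $v\le\dist(\cdot,Z)$ holds because $v$ is $1$-Lipschitz. By Lemma~\ref{lem:top},
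$\rho_1$ has a peak along a subsequence. By Lemma~\ref{lem:Z}(b), every positive element of
$Z$ is a peak of some $\rho_j$ along a subsequence. It therefore suffices to place each peak
$t$ of each $\rho_j$, $j\ge1$, on a $\delta$-ladder contained in $Z$.

Take $t_0,\dots,t_j=t$ and $\omega_0,\dots,\omega_j$ from Lemma~\ref{lem:down}. We construct
a branch that starts Lemma~\ref{lem:up}. Put $r=\rank P_j$ and $r_-=\rank P_{j-1}$. Let $F$
be the spectral projection of $\rho_{j-1}$ for $[0,2/r_-]$, and let
$z=Fx^{\otimes(j-1)}$. Then
\[
\|C(z)\|_{\op}\le2/r_-=d^{-t_{j-1}+o(1)},\qquad\rank(I-F)\le r_-/2 .
\]
By Lemma~\ref{lem:down}(a), $C(z\otimes x)=F\rho_jF\succeq d^{-o(1)}F\omega_jF$. The
operator $F\omega_jF$ has rank at most $r$, norm at most $1/r$, and trace
\[
\theta=\tr(F\,\partial\omega_j)\ge d^{-o(1)}\tr(F\omega_{j-1})\ge d^{-o(1)}/2 .
\]
So at least $\theta r/2$ of its eigenvalues are at least $\theta/(2r)$. Hence
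$C(z\otimes x)$ has a peak at $t_j$.

Lemma~\ref{lem:up} now applies with $t_-=t_{j-1}$. Its conclusion has the same form as its
hypothesis, so it can be iterated along nested subsequences. We obtain
$t_{j+1},t_{j+2},\dots$ such that the whole sequence $(t_i)_{i\ge0}$ is concave, and each
$t_i$ is a peak of $\rho_i$ along some subsequence. By Lemma~\ref{lem:Z}(a), $t_i\in Z$ and
$t_i\ge\delta i$ for all $i$. The steps are nonincreasing, so this forces every step to be
at least $\delta$. Since $t_0=0$ and $t_1\le1$, the sequence is a $\delta$-ladder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
\emph{Step 1: one ladder with eventually constant steps.} Put
$\Delta_j=\gamma_j-\gamma_{j-1}$, and suppose that $\Delta_j=\Delta_R$ for $j\ge R$. Define
\[
m_r=\lfloor d^{\Delta_r-\Delta_{r+1}}\rfloor\quad(1\le r<R),\qquad
m_R=\lfloor d^{\Delta_R}\rfloor .
\]
For $r<R$, let $u_r$ be uniform on a list of $m_r^r$ unit vectors in $\mathbb R^{m_r}$ given
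by Lemma~\ref{lem:list}. Let $u_R$ be uniform on the unit sphere of $\mathbb R^{m_R}$. Take
these vectors independent, and set
\[
x=u_1\otimes\cdots\otimes u_R .
\]
This is a unit vector in dimension $\prod_rm_r\le d^{\Delta_1}\le d$. Summation by parts
gives
\[
\gamma_j=\sum_{r<R}(\Delta_r-\Delta_{r+1})\min\{j,r\}+j\Delta_R .
\]
For $r<R$, the values of $u_r^{\otimes j}$ span at most $m_r^{\min\{j,r\}}$ dimensions, and
$E\langle u_r,u_r'\rangle^{2j}\lesssim m_r^{-\min\{j,r\}}$. For $u_R$ the same bounds hold
with exponent $j$. Multiplying them, we get
\begin{equation}\label{eq:flat}
\rank\rho_j\le d^{\gamma_j},\qquad
\|\rho_j\|_{\HS}^2=E\langle x,x'\rangle^{2j}\lesssim d^{-\gamma_j}\qquad\text{for every }j.
\end{equation}
Since $\gamma_j\ge\delta j$, Assumption~\ref{as:orth} holds.

Let $n\asymp d^\gamma$ with $\gamma\in[\gamma_l,\gamma_{l+1}]$. Taking
$B=\sum_{j\le l}a_jT_j$ in \eqref{eq:EY} and using \eqref{eq:basic} gives
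$\cN_n(T)\lesssim d^{\gamma_l}+n^2d^{-\gamma_{l+1}}$. By Lemma~\ref{lem:count} and
\eqref{eq:basic}, $T$ has $\gtrsim d^{\gamma_j}$ eigenvalues of size
$\gtrsim d^{-\gamma_j}$. The cases $j=l$ and $j=l+1$ give the matching lower bound. Now
\eqref{eq:saw} follows from Proposition~\ref{prop:risk}, and the descent curve is the
distance to the ladder.

\emph{Step 2: finite unions.} Mix finitely many distributions from Step 1 with equal
weights. The operators $\Sigma$ and $\rho_j$ of the mixture are the averages of those of the
components. So Assumption~\ref{as:orth} is preserved, by convexity of the norm. By
\eqref{eq:sub}, the descent curve is the minimum of the individual curves, which is the
distance to the union of the ladders.

\emph{Step 3: general $Z$.} Choose $\delta$-ladders $L_1,L_2,\ldots\subset Z$ whose union is
dense in $Z$. For each $m$, modify $L_1,\dots,L_m$ by keeping their first
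$\lceil(m+1)/\delta\rceil$ steps and repeating the last of these forever. The results are
$\delta$-ladders that agree with the originals on $[0,m+1]$. Let $Z_m$ be their union. Then
$\dist(\gamma,Z_m)\to\dist(\gamma,Z)$ for every $\gamma$.

By Step 2 and the Lipschitz property, there is an increasing sequence $d_m$ such that, for
$d\ge d_m$, the mixture built for $Z_m$ satisfies
\[
\sup_{\gamma\le m}\big|\log_d\cV(d^\gamma)+\dist(\gamma,Z_m)\big|\le1/m,\qquad
E\langle x,x'\rangle^{2j}\le d^{-\delta j+1/m}\quad(j\le m).
\]
Let $\mu_d$ be this mixture for $d_m\le d<d_{m+1}$.
\end{proof}

Corollary~\ref{cor} is immediate from the two theorems. For (b), note that
$\dist(\cdot,Z)\le\dist(\cdot,L)$ for any ladder $L\subset Z$.

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Write $v^*=v^*(\gamma)$. There are $\alpha\in(0,1]$ and an integer $q\ge1$ with
\begin{equation}\label{eq:aq}
\alpha(q-1)\le\gamma-v^*,\qquad\alpha q=\gamma+v^* .
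\end{equation}
Indeed, take $(\alpha,q)=(1,l)$ if $v^*=l-\gamma$, and
$(\alpha,q)=(2\gamma/(2l+1),\,l+1)$ otherwise.

\emph{(a)} The ladder $\alpha\mathbb N$ attains the exponent, by \eqref{eq:aq} and
Theorem~\ref{thm:suf}. For the lower bound it suffices, by Proposition~\ref{prop:risk} and a
subsequence argument, to show that $v(\gamma)\le v^*$ whenever the descent curve exists.
For $l=0$ this is just $v(\gamma)\le\gamma$, so let $l\ge1$.

We first find a peak at or beyond $\gamma$. Take $\kappa$ from Assumption~\ref{as:reg}, and
$J$ with $\sum_{j>J}a_j\le\kappa/4$. Along a subsequence, each of $\rho_0,\dots,\rho_J$ has
a top peak. Suppose that all these peaks are less than $\gamma$. Taking the direct sum of
the leading eigenspaces, we obtain a deterministic projection $P$ of rank $o(n)$ with
$E\|(I-P)\phi(x)\|^2\le\kappa/4+o(1)$. But on the event $\lambda_{\min}(K)\ge\kappa$, the
Eckart--Young theorem gives
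\[
\sum_{i\le n}\|(I-P)\phi(x_i)\|^2\ge(n-\rank P)\kappa .
\]
Taking expectations yields a contradiction. So some $\rho_j$ has a peak at some
$t\ge\gamma$.

By Lemmas~\ref{lem:down} and~\ref{lem:Z}(a), $Z$ contains a concave sequence
$0=t_0,t_1,\dots,t_j=t$ with $t_1\le1$. Choose $i$ with $t_i<\gamma\le t_{i+1}$. The
Lipschitz property gives $t_i\le\gamma-v(\gamma)$ and $\gamma+v(\gamma)\le t_{i+1}$.
If $i<l$, then $t_{i+1}\le i+1\le l$, so $v(\gamma)\le l-\gamma$. If $i\ge l$, concavity
gives $t_{i+1}\le(1+1/i)t_i$. Then
\[
\gamma+v(\gamma)\le(1+1/l)(\gamma-v(\gamma)),
\]
which means $v(\gamma)\le\gamma/(2l+1)$. In both cases $v(\gamma)\le v^*$.

\emph{(b)} The condition $s>\Gamma^*(\gamma)$ is equivalent to $\gamma s/(s+1)>v^*$.
Combine (a) with the upper bound in Proposition~\ref{prop:mm}.

\emph{(c)} Now $\gamma s/(s+1)\le v^*$. Put $m=\lfloor d^\alpha/2\rfloor$ and
$D=\lceil d^{\gamma/(s+1)}\rceil$. Since $\gamma-v^*\le\gamma/(s+1)\le\gamma$,
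\eqref{eq:aq} gives
\begin{equation}\label{eq:D}
m^{q-1}\le D\lesssim m^q,\qquad n^2m^{-q}\lesssim D .
\end{equation}
Let $u$ be uniform on a list of $D$ unit vectors in $\mathbb R^m$ given by
Lemma~\ref{lem:list}. Let $w$ be independent of $u$ and uniform on the unit sphere of
$\mathbb R^m$. Set $x=(u,w)/\sqrt2$. With $\xi=\langle u,u'\rangle$ and
$\zeta=\langle w,w'\rangle$,
\[
k(x,x')=\sum_{i,j\ge0}c_{ij}\xi^i\zeta^j,\qquad
c_{ij}=a_{i+j}2^{-i-j}\binom{i+j}{i}>0,\qquad\sum_{i,j}c_{ij}=1 .
\]
Each term is a positive semidefinite kernel. Applying the argument of \eqref{eq:gram} to
the term $\zeta^j$, with $j$ large, verifies Assumption~\ref{as:reg}.

The terms with $j=0$ together have rank at most $D$. The terms with $i+j<q$ have rank
$O(m^{q-1})$. The sum of all other terms is bounded in absolute value by
$\max_{1\le j\le q}|\xi|^{q-j}|\zeta|^j$. By \eqref{eq:D}, its squared Hilbert--Schmidt norm
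is
\[
\lesssim\sum_{j=1}^q\big(m^{-(q-j)}+D^{-1}\big)m^{-j}\lesssim m^{-q}.
\]
So $\cN_n(T)\lesssim D$ by \eqref{eq:EY} and \eqref{eq:D}. By
Proposition~\ref{prop:risk}, the generalization error is
\[
O_\PP\big(D/n+n^{-\min\{s,1\}}\big)=O_\PP\big(n^{-s/(s+1)}\big).
\]

Finally, the kernel $\xi^q$ has trace one, rank at most $D$, and squared Hilbert--Schmidt
norm $\lesssim m^{-q}+1/D\lesssim1/D$. By Lemma~\ref{lem:count}, $T$ has $\gtrsim D$
eigenvalues of size $\gtrsim1/D$. Proposition~\ref{prop:mm} then gives
$\cM_s\gtrsim\min\{D/n,D^{-s}\}\asymp n^{-s/(s+1)}$.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:list}
If $u,u'$ are independent and uniform on the unit sphere of $\mathbb R^m$, then
$E\langle u,u'\rangle^{2j}\le(2j-1)!!\,m^{-j}$. For all $m,D\ge1$, there is a list of $D$
unit vectors in $\mathbb R^m$ such that independent uniform draws from the list satisfy
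\[
E\langle u,u'\rangle^{2j}\le2^{j+1}(2j-1)!!\,(m^{-j}+D^{-1})\qquad\text{for all }j\ge1 .
\]
\end{lemma}

\begin{proof}
On the sphere, the moment equals $(2j-1)!!/\{m(m+2)\cdots(m+2j-2)\}$. Draw the list
independently from the sphere. The $2j$th moment over the list then has mean at most
$D^{-1}+(2j-1)!!\,m^{-j}$. By Markov's inequality, the probability that some bound fails is
at most $\sum_{j\ge1}2^{-j-1}=1/2$.
\end{proof}

\begin{lemma}\label{lem:count}
If $A\succeq0$ has trace one, $\rank A\le D$ and $\|A\|_{\HS}^2\le c/D$, then at least
$D/(4c)$ eigenvalues of $A$ are at least $1/(2D)$.
\end{lemma}

\begin{proof}
The eigenvalues below $1/(2D)$ sum to at most $1/2$. Apply the Cauchy--Schwarz inequality
to the others.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Let $\mathcal E=\{\lambda_{\min}(K)\ge\kappa\}$, $\phi_i=\phi(x_i)$ and
$V=\var/\sigma^2$. Let $H_m$ project onto the span of $\phi_1,\dots,\phi_m$, and put
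$R_m=I-H_m$. We first show that
\begin{equation}\label{eq:ER}
ER_m\preceq(I+m\Sigma)^{-1}.
\end{equation}
Given $h$, put $g=(I+m\Sigma)^{-1}h$. The vector $\sum_{i\le m}\langle g,\phi_i\rangle\phi_i$
has mean $m\Sigma g=h-g$, and total variance at most $m\langle g,\Sigma g\rangle$. It lies
in the range of $H_m$. Hence
$E\|R_mh\|^2\le\|g\|^2+m\langle g,\Sigma g\rangle=\langle h,g\rangle$, which is
\eqref{eq:ER}.

\emph{Upper bound on the variance.} The last coordinate of $K^{-1}k(X,x)$ is
$\langle\phi(x),R_{n-1}\phi_n\rangle/\|R_{n-1}\phi_n\|^2$. On $\mathcal E$ the denominator
is at least $\kappa$. By symmetry,
\[
E[1_{\mathcal E}V]\le n\kappa^{-2}E\tr(\Sigma R_{n-1}\Sigma R_{n-1}).
\]
Take two disjoint subsamples of $x_1,\dots,x_{n-1}$, each of size
$m=\lfloor(n-1)/2\rfloor$. They give independent copies $R',R''$ of $R_m$ with
$R_{n-1}\preceq R'$ and $R_{n-1}\preceq R''$. The trace of a product of two positive
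operators is monotone in each factor. So \eqref{eq:ER} yields
\[
E[1_{\mathcal E}V]\le n\kappa^{-2}E\tr(\Sigma R'\Sigma R'')
\le n\kappa^{-2}\sum_i\frac{\lambda_i^2}{(1+m\lambda_i)^2}\lesssim\cV(n).
\]
Markov's inequality gives $V=O_\PP(\cV(n))$.

\emph{Lower bound on the variance.} Let $\Lambda=n\Sigma(I+n\Sigma)^{-1}$,
$N=\tr\Lambda^2\asymp n\cV(n)$ and $U_m=\tr(H_m\Lambda)$. The increment $U_{m+1}-U_m$ lies
in $[0,1]$, and it is at least $\langle R_m\phi_{m+1},\Lambda R_m\phi_{m+1}\rangle$. Since
$n\Sigma\succeq\Lambda\succeq\Lambda^2$, its conditional mean given $x_1,\dots,x_m$ is at
least
\[
\tr(R_m\Lambda R_m\Sigma)\ge\frac1n\tr(R_m\Lambda R_m\Lambda)\ge\frac{N-2U_m}{n}.
\]
Use $e^{-u}\le1-0.6u$ on $[0,1]$. This shows that $E[e^{-U_m}1\{U_m\le N/4\}]$ is
multiplied by at most $e^{-0.3N/n}$ at each step. Therefore $\pr(U_n\le N/4)\le e^{-N/20}$.

If $h$ is the top unit eigenvector of $\Sigma$, then
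$U_n\ge\|H_nh\|^2\,n\lambda_1/(1+n\lambda_1)$. By \eqref{eq:ER} and $\lambda_1\ge a_0$, we
get $\pr(U_n<1/2)\to0$. Separating the cases $\eta N\le1/2$ and $\eta N>1/2$, we obtain for
fixed $\eta\in(0,1/4)$
\[
\pr(U_n<\eta N)\le e^{-1/(40\eta)}+o(1).
\]

Let $\mathcal A=\mathcal E\cap\{U_n\ge\eta N\}\cap\{V\le\eta^4N/n\}$, $p=\pr(\mathcal A)$
and $\bar H=E[1_{\mathcal A}H_n]$. Let $X'$ be an independent sample, with corresponding
$H_n'$ and $K'$, and put $G=k(X,X')$. When $K$ and $K'$ are invertible,
\[
\tr(H_nH_n')=\tr(K^{-1}GK'^{-1}G^\top)
\le\tfrac12\|K^{-1}G\|_{\HS}^2+\tfrac12\|K'^{-1}G^\top\|_{\HS}^2 .
\]
Also $E[\|K^{-1}G\|_{\HS}^2\mid X]=nV$. Hence
$\tr\bar H^2\le nE[1_{\mathcal A}V]\le p\eta^4N$, and
\[
p\eta N\le\tr(\bar H\Lambda)\le\|\bar H\|_{\HS}\sqrt N\le\sqrt p\,\eta^2N .
\]
So $p\le\eta^2$, and $\pr(V\le\eta^4N/n)\le\eta^2+e^{-1/(40\eta)}+o(1)$. As $\eta$ is
arbitrary, this is the required lower bound.

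\emph{Bias.} Add a test point $x_0$, and let $\bar K$ be the kernel matrix of
$x_0,\dots,x_n$. Let $\mathcal I$ be the set of $i$ for which the matrix $K_{-i}$, obtained
by deleting $x_i$, satisfies $K_{-i}\succeq\kappa I$. For $i\in\mathcal I$, let
$b^i\in\mathbb R^{n+1}$ have $i$th coordinate $1$ and remaining coordinates
$-K_{-i}^{-1}k(X_{-i},x_i)$. Then $\|b^i\|^2\le2/\kappa$. Moreover, $\bar Kb^i$ is $s_i$
times the $i$th unit vector, for some $s_i\in[0,1]$. We claim that
\begin{equation}\label{eq:frame}
\|g\|\le6\|c\|/\kappa\qquad\text{for }g=\sum_{i\in\mathcal I}c_ib^i .
\end{equation}
If $|\mathcal I|\le16/\kappa$, this follows from the Cauchy--Schwarz inequality. Otherwise,
choose $i\in\mathcal I$ with $|g_i|\le\sqrt\kappa\|g\|/4$. Using $K_{-i}\succeq\kappa I$ and
$\|\bar Kg\|\le\|c\|$,
\[
\sqrt\kappa\|g\|\le\Big\|\sum_{j\ne i}g_j\phi_j\Big\|+|g_i|
\le(g^\top\bar Kg)^{1/2}+2|g_i|\le(\|g\|\|c\|)^{1/2}+\sqrt\kappa\|g\|/2 .
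\]
This proves \eqref{eq:frame}.

Let $\mathbf f=(f^*(x_i))_{i=0}^n$ and $\beta=(\bar K+I)^{-1}\mathbf f$. For
$i\in\mathcal I$, the error at $x_i$ of noiseless interpolation from the other points is
$\langle b^i,\mathbf f\rangle=s_i\beta_i+\langle b^i,\beta\rangle$. By \eqref{eq:frame} and
duality, the squares of these errors sum to at most $49\kappa^{-2}\|\beta\|^2$. By
exchangeability,
\[
E[1_{\mathcal E}\bias]\le\frac{49}{\kappa^2(n+1)}E\|\beta\|^2 .
\]
Finally,
\[
\|\beta\|^2\le\mathbf f^\top(\bar K+I)^{-1}\mathbf f
=\min_{h\in\cH}\Big\{\sum_{i=0}^n(f^*(x_i)-h(x_i))^2+\|h\|_{\cH}^2\Big\}.
\]
We may assume $s\le1$, since $\mathcal F_s\subset\mathcal F_1$ for $s>1$. Let $h$ be the
part of $f^*$ on the eigenvalues $\lambda_i\ge1/n$. Then $\|f^*-h\|_{L^2}^2\le n^{-s}$ and
$\|h\|_{\cH}^2\le n^{1-s}$. So $E[1_{\mathcal E}\bias]\lesssim n^{-s}$, and Markov's
inequality completes the proof.
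\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mm}]
For the upper bound, estimate $\theta_i$ by $n^{-1}\sum_jy_je_i(x_j)$ if
$\lambda_i\ge\lambda$, and by zero otherwise. Almost surely,
$\sum_{\lambda_i\ge\lambda}e_i(x)^2\le k(x,x)/\lambda=1/\lambda$. So the risk is at most
$(1+\sigma^2)/(n\lambda)+\lambda^s$. Take $\lambda=n^{-1/(s+1)}$.

For the lower bound, consider the $2^m$ functions $\theta\sum_{i\le m}\pm e_i$ with
$\theta^2=\min\{\sigma^2/n,\lambda_m^s/m\}$. They lie in $\mathcal F_s$. Changing one sign
changes the law of the sample by Kullback--Leibler divergence $2n\theta^2/\sigma^2\le2$.
Assouad's lemma \cite[Theorem 2.12]{Tsy} states that, when neighbouring sign vectors have
divergence at most $\alpha$, every estimator of the signs makes at least $me^{-\alpha}/4$
errors in expectation for some sign vector. Each wrong sign costs at least $\theta^2$. Hence
$\cM_s\ge e^{-2}m\theta^2/4$.
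\end{proof}

\end{document}
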